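# One Chernoff bound suffices for tight rates of convolutional kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aerni, Milanta, Donhauser and Yang (2023) determined the order of the bias and variance of ridge regression with convolutional kernels on the hypercube, and deduced that small filters make interpolation harmful. This paper gives a short proof of their main theorem. Apart from elementary linear algebra and probability, it uses only the Golden–Thompson inequality. The key step reveals the data one coordinate at a time, so that a matrix Chernoff bound controls all high degrees of the kernel at once. The assumptions and rates are unchanged, and the failure probability improves from polynomially to stretched-exponentially small.

## 1 Introduction

A kernel interpolator can generalize in high dimensions because the high-degree part of its Gram matrix resembles a multiple of the identity, and so acts as a ridge penalty. Proving this resemblance is usually the hardest part of the analysis, since the entries of the matrix are dependent.

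Aerni et al. (2023) carried out such an analysis for convolutional kernels. Their Theorem 1 gives matching bounds on bias and variance in terms of the filter size and the ridge penalty. Its proof combines a fixed-design theorem with nineteen lemmas. It relies on hypercontractivity and imports the combinatorial moment calculation of Ghorbani et al. (2021).

In this paper, we prove the same theorem with a fixed-design bound and three short lemmas. Specifically,

- we control the high-degree Gram matrix with the same Chernoff bound that handles the low degrees, by summing over coordinates (Lemma 2). This needs no moment method, decoupling or hypercontractivity, and no separate treatment of very high degrees.
- we cut the spectrum once, at a degree that does not depend on the penalty (Theorem 2). We never sort the eigenvalues or distinguish weak from strong regularization, and uniformity in the penalty is automatic.

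## 2 Related work

We describe three lines of work and indicate what we take from each.

**Fixed-design bounds.** Splitting a kernel into a head and a tail and applying a Woodbury-type identity goes back to Bartlett et al. (2020) and Tsigler and Bartlett (2023); see also McRae et al. (2022). Our Theorem 2 is closest to Theorem 3 of Aerni et al. (2023), from which we adapt the bias computation and the idea of discarding a few directions to bound the tail variance from below. Their bounds match only when the cut is tuned to the penalty. Ours retain each head eigenvalue, so one cut serves all penalties. Cuts by degree appear in Ghorbani et al. (2021), and Barzilai and Shamir (2023) allow unsorted eigenvalues in their upper bounds.

**Concentration of kernel matrices.** Ghorbani et al. (2021) treat the tail by the moment method, and Mei et al. (2022) give general results under hypercontractivity. The simplest alternative we know is that of Kaushik et al. (2025). It combines decoupling for U-statistics with the noncommutative Khintchine inequality, after which one must still estimate a correlation matrix and a maximum of kernel entries. We use only the Chernoff bound of Ahlswede and Winter (2002), in its form for adapted sequences (Tropp, 2011), and we include its proof. Grouping Walsh functions by their last coordinate is classical (Paley, 1932), as is predictable truncation of a martingale. We are not aware of an earlier use of this combination for kernel matrices.

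**High-dimensional risk formulas.** The eigendecomposition of convolutional kernels is due to Misiakiewicz and Mei (2021). The expressions in Theorem 2 are constant-factor analogues of the deterministic equivalents of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024), which are more precise and have much longer proofs. Among recent results on exact orders, those of Lu et al. (2026) assume hypercontractivity on domains other than the sphere. Those of Zhou et al. (2026) need a penalty that diverges in our normalization, which excludes interpolation.

## 3 Theoretical results

### 3.1 Setting

The inputs $x_1,\dots,x_n$ are independent and uniform on $\{-1,1\}^d$. The labels are $y_i=f^\star(x_i)+\epsilon_i$, with independent noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$. We write $[x]_j$ for the $j$-th coordinate of $x$, with indices modulo $d$. The Walsh functions $\chi_S(x)=\prod_{j\in S}[x]_j$ form an orthonormal basis for the uniform measure.

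For a filter size $q$, define the windows $P_j=\{j-q+1,\dots,j\}$ and the kernel
$$
\mathcal K(x,x')=\frac1d\sum_{j=1}^d\kappa\Big(\frac1q\sum_{i\in P_j}[x]_i[x']_i\Big).
$$
For $u,v\in\{-1,1\}^q$, the value $\kappa(\langle u,v\rangle/q)$ is a symmetric function of the products $[u]_i[v]_i$. Its Walsh expansion therefore has the form
$$
\kappa\Big(\frac{\langle u,v\rangle}q\Big)=\sum_{r=0}^q\frac{\xi_r}{\binom qr}\sum_{|S|=r}\chi_S(u)\chi_S(v),\tag{1}
$$
with coefficients $\xi_r$ that depend on $q$.

We work in the regime $n\asymp d^\ell$, $q\asymp d^\beta$. The symbols $\lesssim,\gtrsim,\asymp$ and the positive constants $c,C$ depend only on the fixed exponents and on the constants in the hypotheses. They never depend on $d$ or on the penalty. The following is Assumption 1 of Aerni et al. (2023).

**Assumption 1 (Regularity).** With $T=\lceil4+4\ell/\beta\rceil$, for all large $q$:

1. $\xi_r\ge0$ for all $r$, and $\xi_r\gtrsim1$ for $0\le r\le T$;
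2. $\sum_r\xi_r\lesssim1$;
3. $\xi_{q-r}\lesssim q^{-(T-r+1)}$ for $0\le r\le T$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K$. For $\lambda>0$, the estimator $\hat f_\lambda$ minimizes $\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$, and $\hat f_0$ is the interpolator of least norm. Conditionally on the inputs, we define
$$
\mathrm{Bias}^2(\hat f_\lambda)=\mathbb E_x\big(\mathbb E_\epsilon\hat f_\lambda(x)-f^\star(x)\big)^2,\qquad
\mathrm{Var}(\hat f_\lambda)=\mathbb E_{x,\epsilon}\big(\hat f_\lambda(x)-\mathbb E_\epsilon\hat f_\lambda(x)\big)^2 .
$$

### 3.2 Main result

**Theorem 1 (Bias and variance rates).** *Let $\ell>1$, $\beta\in(0,1)$ and $\ell_\sigma\in\mathbb R$. Suppose that $n\asymp d^\ell$, $q\asymp d^\beta$, $\sigma^2\asymp d^{-\ell_\sigma}$, and that Assumption 1 holds. Let $\bar\delta$ be the fractional part of $(\ell-1)/\beta$, and set*
$$
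\gamma=\min\{\beta\bar\delta,\ \beta(1-\bar\delta),\ 1-\beta\}.
$$
*There is an event of probability at least $1-C\exp(-cd^\gamma)$ on which the following holds for all $\ell_\lambda\in[0,\ell-1)$ and all $\lambda\ge0$ with $\max\{\lambda,1\}\asymp d^{\ell_\lambda}$. Put $s=(\ell-\ell_\lambda-1)/\beta$ and $\delta=s-\lfloor s\rfloor$. Then*
$$
\mathrm{Var}(\hat f_\lambda)\asymp n^{\frac{-\ell_\sigma-\ell_\lambda}{\ell}-\frac\beta\ell\min\{\delta,1-\delta\}}.
$$
*If $f^\star(x)=[x]_1\cdots[x]_{L^*}$ with $1\le L^*\le\lceil s\rceil$, then also*
$$
\mathrm{Bias}^2(\hat f_\lambda)\asymp n^{-2-\frac2\ell(-\ell_\lambda-1-\beta(L^*-1))}.
$$
*The case $\ell_\lambda=0$ includes the interpolator $\hat f_0$.*

**Comparison with the original statement.** Aerni et al. (2023) state these rates with failure probability $Cd^{-\beta\min\{\bar\delta,1-\bar\delta\}}$, which our bound implies. They formally allow $\ell\le1$, but the range of $\ell_\lambda$ is then empty. When $\bar\delta=0$, both probability bounds are vacuous, as they also note in their Appendix C.3. No restriction is placed on $\delta$.

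## 4 Proof of the main result

Section 4.1 expresses bias and variance through the eigenvalues of the kernel, provided that two Gram matrices are well conditioned. Section 4.2 verifies this condition and evaluates the expressions. By enlarging $C$, we may assume that $\bar\delta>0$ and that $d$ is large. In particular, $q\le d/2$.

**Notation.** Call a set $S$ *local* if it lies in some window. All sums over $S$ run over local sets. Averaging (1) over the windows gives
$$
\mathcal K(x,x')=\sum_S w_S\,\chi_S(x)\chi_S(x'),\qquad
w_S=\frac{\xi_{|S|}}{\binom q{|S|}}\cdot\frac{\#\{j:S\subseteq P_j\}}d.\tag{2}
$$
Set $k=\lceil(\ell-1)/\beta\rceil$, so that $1\le k<T$. A local set is *low* if $|S|\le k$, and *high* otherwise. Let $m$ be the number of low sets, and let $\psi_S=(\chi_S(x_i))_{i\le n}\in\{-1,1\}^n$. Define
$$
\Psi=[\psi_S]_{S\text{ low}}\in\mathbb R^{n\times m},\qquad D=\operatorname{diag}(w_S)_{S\text{ low}},\qquad W=\sum_{S\text{ high}}w_S\psi_S\psi_S^\top ,
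$$
so that the Gram matrix of $\mathcal K$ is $\Psi D\Psi^\top+W$. We also use the scalars
$$
\tau=\sum_{S\text{ high}}w_S,\qquad\eta=\max_{S\text{ high}}w_S,\qquad\Lambda=\max\{\lambda,1\},\qquad\rho=\Lambda/n .
$$
For symmetric matrices, $A\asymp B$ means $cB\preceq A\preceq CB$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 4.1 Bias and variance for a fixed design

**Theorem 2 (Fixed-design bounds).** *Suppose that $D\succ0$, that*
$$
\eta\le1/n,\qquad\sum_{S\text{ high}}w_S^2\gtrsim\eta,\qquad\Psi^\top\Psi\asymp nI_m,\qquad W\asymp I_n,\tag{3}
$$
*and that $m/n$ is sufficiently small in terms of the constants in (3). Then, for every $\lambda\ge0$,*
$$
\mathrm{Var}(\hat f_\lambda)\asymp\frac{\sigma^2n}{\Lambda^2}\sum_S\min\{w_S,\rho\}^2 .
$$
*If $f^\star=\chi_{S^*}$ for a low set $S^*$ with $w_{S^*}\gtrsim\rho$, then $\mathrm{Bias}^2(\hat f_\lambda)\asymp(\rho/w_{S^*})^2$.*

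The proof is in Appendix A. None of the conditions in (3) involves $\lambda$.

### 4.2 Proof of Theorem 1

**Step 1: Eigenvalue estimates.** We first collect the deterministic facts, which Appendix B proves by counting.

**Lemma 1 (Eigenvalues).**

*(a) We have $D\succ0$, $\tau\asymp1$, $m\lesssim nq^{-\bar\delta}$ and $\eta\asymp\sum_{S\text{ high}}w_S^2\asymp q^{-(1-\bar\delta)}/n$.*

*(b) For $1\le r\le k$, we have $w_{\{1,\dots,r\}}\asymp1/(dq^{r-1})$.*

*(c) If $\rho\asymp1/(dq^s)$ with $0\le s\le k$, then $\sum_S\min\{w_S,\rho\}^2\asymp\rho\,q^{-\operatorname{dist}(s,\mathbb Z)}$.*

**Step 2: Concentration of the two Gram matrices.** The next lemma, proved in Appendix C, is the only place where the inputs are treated as random.

**Lemma 2 (Conditioning).** *With probability at least $1-C\exp(-cd^\gamma)$,*
$$
\tfrac n4I_m\preceq\Psi^\top\Psi\preceq3nI_m\qquad\text{and}\qquad\tfrac\tau4I_n\preceq W\preceq3\tau I_n .
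$$

**Step 3: Combining the estimates.** On the event of Lemma 2, Lemma 1(a) supplies the remaining hypotheses of Theorem 2. For any $\lambda$ as in Theorem 1, we have $\rho\asymp d^{\ell_\lambda-\ell}\asymp1/(dq^s)$ with $0<s\le k$. Lemma 1(c) thus gives
$$
\mathrm{Var}(\hat f_\lambda)\asymp\frac{\sigma^2}{\Lambda}\,q^{-\operatorname{dist}(s,\mathbb Z)}\asymp d^{-\ell_\sigma-\ell_\lambda-\beta\min\{\delta,1-\delta\}}.
$$
The set $S^*=\{1,\dots,L^*\}$ is low because $L^*\le\lceil s\rceil\le k$. Since $L^*-1<s$, Lemma 1(b) shows that $w_{S^*}\gtrsim\rho$. Hence
$$
\mathrm{Bias}^2(\hat f_\lambda)\asymp\big(\rho\,dq^{L^*-1}\big)^2\asymp d^{-2(\ell-\ell_\lambda-1-\beta(L^*-1))}.
$$
Substituting $d\asymp n^{1/\ell}$ proves Theorem 1. ∎

## 5 Summary and outlook

The rates of Aerni et al. (2023) follow from the conditioning of two Gram matrices, and one Chernoff bound establishes both. Although the argument avoids hypercontractivity, it does use that the coordinates are independent signs. It would be interesting to find an equally short argument on the sphere, where the coordinates are dependent.

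## A Fixed design: proof of Theorem 2

Put $G=W+\lambda I$ and $H=\Psi D\Psi^\top+G$. By (3), $G\asymp\Lambda I$, so $H$ is invertible even for $\lambda=0$. The usual closed form of the estimator reads
$$
\hat f_\lambda=\sum_i(H^{-1}y)_i\,\mathcal K(x_i,\cdot)=\sum_Sw_S\,(\psi_S^\top H^{-1}y)\,\chi_S.\tag{4}
$$
Define
$$
M=(D^{-1}+\Psi^\top G^{-1}\Psi)^{-1},\qquad U=\sum_{S\text{ high}}w_S^2\,\psi_S\psi_S^\top .
$$
Since $HG^{-1}\Psi=\Psi+\Psi D\Psi^\top G^{-1}\Psi=\Psi DM^{-1}$, we have
$$
H^{-1}\Psi D=G^{-1}\Psi M.\tag{5}
$$
The hypotheses (3) also give, for all $v\in\mathbb R^m$,
$$
M\asymp\operatorname{diag}(\min\{w_S,\rho\})_{S\text{ low}},\qquad\|G^{-1}\Psi v\|^2\asymp\frac n{\Lambda^2}\|v\|^2,\qquad\|U\|\lesssim\eta.\tag{6}
$$
The first relation holds because $\Psi^\top G^{-1}\Psi\asymp I/\rho$ and inversion reverses the semidefinite order. The second combines $G\asymp\Lambda I$ with $\Psi^\top\Psi\asymp nI$. The third follows from $U\preceq\eta W$.

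**Variance.** By (4) and orthonormality,
$$
\mathrm{Var}(\hat f_\lambda)/\sigma^2=\sum_Sw_S^2\|H^{-1}\psi_S\|^2=\|H^{-1}\Psi D\|_F^2+\operatorname{tr}(H^{-2}U).
$$
Ordered eigenvalues are monotone in the semidefinite order, so (5) and (6) yield
$$
\|H^{-1}\Psi D\|_F^2\asymp\frac n{\Lambda^2}\|M\|_F^2\asymp\frac n{\Lambda^2}\sum_{S\text{ low}}\min\{w_S,\rho\}^2 .
$$

For the second term, all eigenvalues of $H$ are $\gtrsim\Lambda$, since $H\succeq G$. The quadratic forms of $H$ and $G$ agree on $\ker\Psi^\top$. By the Courant–Fischer theorem, the $n-m$ smallest eigenvalues of $H$ are therefore $\lesssim\Lambda$. If $\Pi$ projects onto the corresponding eigenvectors, then
$$
\operatorname{tr}U\ \gtrsim\ \Lambda^2\operatorname{tr}(H^{-2}U)\ \gtrsim\ \operatorname{tr}(\Pi U)\ \ge\ \operatorname{tr}U-m\|U\| .
$$
Here $\operatorname{tr}U=n\sum_{S\text{ high}}w_S^2\gtrsim n\eta$, whereas $m\|U\|\lesssim m\eta$. As $m/n$ is small, it follows that
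$$
\operatorname{tr}(H^{-2}U)\asymp\frac n{\Lambda^2}\sum_{S\text{ high}}w_S^2 .
$$
Every high set has $w_S\le1/n\le\rho$, so adding the two terms proves the variance formula.

**Bias.** Let $e\in\mathbb R^m$ be the coordinate vector of $S^*$, so that $\mathbb E_\epsilon y=\Psi e$. Put
$$
b=MD^{-1}e=Me/w_{S^*},\qquad\alpha=H^{-1}\Psi e=G^{-1}\Psi b,
$$
where the last equality uses (5). By (4), the vector of low coefficients of $\mathbb E_\epsilon\hat f_\lambda$ is
$$
D\Psi^\top\alpha=D(M^{-1}-D^{-1})b=e-b .
$$
Thus $\mathrm{Bias}^2(\hat f_\lambda)=\|b\|^2+\alpha^\top U\alpha$. By (6),
$$
0\le\alpha^\top U\alpha\lesssim\frac{n\eta}{\Lambda^2}\|b\|^2\le\|b\|^2,\qquad
\min\{w_{S^*},\rho\}\lesssim e^\top Me\le\|Me\|\le\|M\|\lesssim\rho .
$$
Since $w_{S^*}\gtrsim\rho$, we conclude that $\mathrm{Bias}^2(\hat f_\lambda)\asymp\|b\|^2\asymp(\rho/w_{S^*})^2$. ∎

## B Eigenvalues of convolutional kernels: proof of Lemma 1

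Because $q\le d/2$, each nonempty local set $S$ has a unique element $j$ with $S\subseteq P_j$. We say that $S$ *ends at* $j$. Hence there are $d\binom{q-1}{r-1}\le N_r:=dq^{r-1}$ local sets of size $r\ge1$.

Each window has $\binom qr$ subsets of size $r$, and each nonempty set lies in at most $q$ windows. So (2) gives
$$
\sum_{|S|=r}w_S=\xi_r,\qquad w_S\le\frac{q\,\xi_r}{d\binom qr}\quad\text{for }|S|=r\ge1.\tag{7}
$$
For $1\le r\le k+1$, we have $\xi_r\asymp1$ and $\binom qr\asymp q^r$. For these $r$, (7) and the Cauchy–Schwarz inequality imply
$$
\max_{|S|=r}w_S\lesssim\frac1{N_r},\qquad\sum_{|S|=r}w_S^2\ge\frac{\xi_r^2}{N_r}\gtrsim\frac1{N_r}.\tag{8}
$$

**Part (a).** Assumption 1 gives $D\succ0$ and $\tau=\sum_{r>k}\xi_r\asymp1$. Since $n\asymp dq^{k-1+\bar\delta}$, we have $m\lesssim N_k\asymp nq^{-\bar\delta}$ and $N_{k+1}\asymp nq^{1-\bar\delta}$.

Next, $\xi_r/\binom qr\lesssim q^{-k-1}$ for all $r>k$. For $r\le q-k-1$, this follows from $\binom qr\ge\binom q{k+1}$. For $r=q-i$ with $0\le i\le k$, the third condition of Assumption 1 gives $\xi_r/\binom qr\lesssim q^{-(T-i+1)}q^{-i}=q^{-T-1}$. Thus $\eta\lesssim1/N_{k+1}$ by (7). Together with (8), this yields
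$$
\frac1{N_{k+1}}\lesssim\sum_{S\text{ high}}w_S^2\le\tau\eta\lesssim\frac1{N_{k+1}},
$$
which proves the remaining claim.

**Part (b).** Exactly $q-r+1$ windows contain $\{1,\dots,r\}$. Insert this count into (2).

**Part (c).** For $1\le r\le k+1$, we claim that
$$
\sum_{|S|=r}\min\{w_S,\rho\}^2\asymp N_r\min\{1/N_r,\rho\}^2\asymp\rho\,q^{-|r-1-s|}.\tag{9}
$$
In the first relation, the upper bound holds because there are at most $N_r$ terms, each with $w_S\lesssim1/N_r$. The lower bound follows from $\min\{w_S,\rho\}\gtrsim w_S\min\{1,N_r\rho\}$ and (8). The second relation follows from $N_r\rho\asymp q^{r-1-s}$.

The empty set contributes at most $\rho^2\lesssim\rho q^{-s}$. By part (a), the sets of size greater than $k+1$ contribute $\lesssim1/N_{k+1}\asymp\rho q^{-(k-s)}$. These amounts are absorbed by the terms $r=1$ and $r=k+1$ of (9). Finally, $r-1$ ranges over $\{0,\dots,k\}$, which contains an integer nearest to $s$. Summing (9) over $r$ completes the proof. ∎

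## C Matrix concentration

### C.1 The Chernoff bound

The Golden–Thompson inequality (Golden, 1965; Thompson, 1965) states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric matrices $A,B$. It has the following standard consequence, in which $\mu_{\min}$ denotes the smallest eigenvalue.

**Lemma 3 (Matrix Chernoff bound).** *Let $X_1,\dots,X_N$ be random symmetric $p\times p$ matrices adapted to a filtration $(\mathcal F_j)_{j\ge0}$, with $0\preceq X_j\preceq RI$ for a constant $R>0$. Put $X=\sum_jX_j$, and let $t,u\ge0$.*

*(a) If $\mathbb E[X_j\mid\mathcal F_{j-1}]\preceq tI$ for all $j$, then $\Pr(\|X\|\ge2Nt+Ru)\le pe^{-u}$.*

*(b) If $\mathbb E[X_j\mid\mathcal F_{j-1}]\succeq tI$ for all $j$, then $\Pr(\mu_{\min}(X)\le Nt/2-Ru)\le pe^{-u}$.*

*(c) If $\mathbb E[X_j\mid\mathcal F_{j-1}]=tI$ for all $j$, then $\frac{Nt}4I\preceq X\preceq3NtI$ with probability at least $1-2pe^{-Nt/(4R)}$.*

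*Proof.* Rescale so that $R=1$. Take $\theta=1$ for (a) and $\theta=-1$ for (b). By convexity, $e^{\theta x}\le1+(e^\theta-1)x$ on $[0,1]$. In both cases it follows that $\mathbb E[e^{\theta X_j}\mid\mathcal F_{j-1}]\preceq e^{(e^\theta-1)t}I$. For $Y_j=X_1+\dots+X_j$, Golden–Thompson gives
$$
\mathbb E\operatorname{tr}e^{\theta Y_j}\le\mathbb E\operatorname{tr}\big(e^{\theta Y_{j-1}}\,\mathbb E[e^{\theta X_j}\mid\mathcal F_{j-1}]\big)\le e^{(e^\theta-1)t}\,\mathbb E\operatorname{tr}e^{\theta Y_{j-1}}.
$$
Hence $\mathbb E\operatorname{tr}e^{\theta X}\le pe^{(e^\theta-1)Nt}$. Markov's inequality proves (a) and (b), because $e-1\le2$ and $1-e^{-1}\ge1/2$. Taking $u=Nt/(4R)$ gives (c). ∎

### C.2 Proof of Lemma 2

We apply Lemma 3 twice over the samples, and then over the coordinates.

**Low degrees.** Let $v_i=(\chi_S(x_i))_{S\text{ low}}$, so that $\Psi^\top\Psi=\sum_iv_iv_i^\top$. The summands are independent, with norm $m$ and mean $I_m$. By Lemma 3(c), the claimed bounds on $\Psi^\top\Psi$ fail with probability at most $2me^{-n/(4m)}$.

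**One block of high degrees.** Group the high sets by where they end:
$$
W=\sum_{j=1}^dW_j,\qquad W_j=\sum_{S\in\mathcal S_j}w_S\psi_S\psi_S^\top,\qquad\mathcal S_j=\{S\text{ high}:S\text{ ends at }j\}.
$$
We have $|\mathcal S_j|\le2^q$, and $\sum_{S\in\mathcal S_j}w_S=\tau/d$ by cyclic symmetry.

The matrix $W_j$ is the Gram matrix of the independent vectors $\phi_i=(\sqrt{w_S}\,\chi_S(x_i))_{S\in\mathcal S_j}$, so $\|W_j\|=\|\sum_i\phi_i\phi_i^\top\|$. These vectors satisfy $\|\phi_i\|^2=\tau/d$ and $\mathbb E\phi_i\phi_i^\top\preceq\eta I$. Lemma 3(a) with $u=2q$ gives
$$
\Pr(\|W_j\|>R)\le2^qe^{-2q}\le e^{-q},\qquad\text{where }R:=2n\eta+\frac{2q\tau}d.\tag{10}
$$
By Lemma 1(a), $R\lesssim q^{-(1-\bar\delta)}+q/d\lesssim d^{-\gamma}$.

**Summing the blocks.** Let $Z_j=\operatorname{diag}([x_1]_j,\dots,[x_n]_j)$. The matrices $Z_1,\dots,Z_d$ are independent, and their diagonal entries are independent uniform signs. Every set in $\mathcal S_j$ contains $j$, so
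$$
W_j=Z_jB_jZ_j,\qquad B_j=\sum_{S\in\mathcal S_j}w_S\,\psi_{S\setminus\{j\}}\psi_{S\setminus\{j\}}^\top .
$$
The matrix $B_j$ depends only on $Z_{j-q+1},\dots,Z_{j-1}$, and all its diagonal entries equal $\tau/d$. Conjugation by $Z_j$ preserves the norm, and averaging over $Z_j$ removes the off-diagonal entries. Therefore
$$
\|W_j\|=\|B_j\|,\qquad\mathbb E_{Z_j}W_j=\frac\tau dI.\tag{11}
$$
The norm of $W_j$ is thus known before $Z_j$ is revealed, and we can truncate without changing the conditional mean. Define
$$
X_j=\begin{cases}W_j&\text{if }\|B_j\|\le R,\\(\tau/d)I&\text{otherwise.}\end{cases}
$$
Then $0\preceq X_j\preceq RI$. By (10), $W=\sum_jX_j$ except with probability $de^{-q}$.

To order the coordinates, cut the cycle into the arcs $\{1,\dots,\lfloor d/2\rfloor\}$ and $\{\lfloor d/2\rfloor+1,\dots,d\}$, and let $J$ be either one. First reveal all $Z_i$ with $i\notin J$, and then those with $i\in J$ in increasing order. The other arc has at least $q$ elements, so for each $j\in J$ the matrix $B_j$ is determined before $Z_j$ is revealed. By (11), the sequence $(X_j)_{j\in J}$ is adapted and has conditional means $(\tau/d)I$. Since $|J|\ge d/3$, Lemma 3(c) gives
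$$
\frac{|J|\tau}{4d}I\preceq\sum_{j\in J}X_j\preceq\frac{3|J|\tau}dI
$$
except with probability $2ne^{-\tau/(12R)}$. Adding the bounds for the two arcs gives the claimed bounds on $W$.

The total failure probability is at most
$$
2me^{-n/(4m)}+de^{-q}+4ne^{-\tau/(12R)}.
$$
Each of $n/m$, $q$ and $\tau/R$ is $\gtrsim d^\gamma$, and the prefactors are polynomial in $d$. As $\gamma>0$, the sum is at most $C\exp(-cd^\gamma)$. ∎
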